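# The difference of convex algorithm on Hadamard manifolds need not minimize a convex function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riemannian difference of convex algorithm (DCA) of Bergmann, Ferreira, Santos and Souza for convex objectives with real-valued, differentiable and strongly convex components. In Euclidean space the function values then always tend to the infimum. We show that this fails on every non-flat symmetric Hadamard manifold of rank at least two, even for the squared distance to a geodesic. For a suitable geodesic, decomposition and starting point, the iterates escape to infinity and stay bounded away from the solution set. On the $2\times2$ positive definite matrices the components can be $C^\infty$, and the failure occurs on an open set of starting points. In contrast, for the same objective on the hyperbolic plane the values always tend to the minimum, and on any Hadamard manifold bounded sequences minimize convex objectives at the rate $O(1/k)$.

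**Keywords.** DC programming, DCA, Bregman distance, symmetric spaces

**AMS subject classification.** 90C25, 90C26, 53C35

## 1 Introduction

We are concerned with the DC problem
$$
\operatorname*{arg\,min}_{p\in\mathcal M}f(p),\qquad f=g-h,
$$
where $\mathcal M$ is a Hadamard manifold and $g,h\colon\mathcal M\to\mathbb R$ are strongly convex. The DCA of Pham Dinh and Souad [15] was carried over to this setting by Bergmann, Ferreira, Santos and Souza [3]. They proved that its cluster points are critical, that its values decrease to a limit $\bar f\ge\inf f$, and that the shortest of its first $k$ steps has length $O(k^{-1/2})$.

In $\mathbb R^n$ more is true if $f$ is convex and $h$ is differentiable. The DCA is then the Bregman proximal point method with kernel $h$, see [8]. The analysis of Chen and Teboulle [5] gives $\bar f=\inf f$, with the rate $O(1/k)$ whenever a minimizer exists. It requires neither bounded sublevel sets nor a Lipschitz gradient. Other Euclidean rates and examples of slow convergence appear in [1, 11].

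On Hadamard manifolds the usual proximal point method minimizes convex functions [10]. Convergence of a Bregman version was asserted in [14], but a convexity property used there was shown in [7] to fail in negative curvature. The resulting non-convexity of the subproblems motivated the Busemann DCA of [9] and the proximal DCA of [16]. Both come with bounds on step lengths, and the second works in a compact set. Negative curvature is also known to increase the oracle complexity of convex optimization [6]. To our knowledge, it has remained undecided whether the algorithm of [3] minimizes convex objectives.

Our aim is to show that it does not, already for
$$
f=\tfrac12d_\Gamma^2,\qquad\text{where } d_\Gamma \text{ is the distance to a complete geodesic }\Gamma. \tag{1}
$$
This function is smooth and convex, satisfies $\|\operatorname{grad}f\|^2=2f$, and is minimized by one gradient step with unit step size. Nevertheless, on every non-flat symmetric Hadamard manifold of rank at least two we find a geodesic, a differentiable decomposition satisfying all assumptions of [3], and a starting point for which $\bar f>\min f$. This includes the manifolds $\mathbb P^n_{++}$, $n\ge2$, of positive definite matrices used in [3].

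The failure cannot be produced by a local construction, since bounded sequences retain the Euclidean order of convergence. Nor is non-zero curvature enough. For the objective (1) the algorithm succeeds on $\mathbb R^n$ and on the hyperbolic plane $\mathbb H^2$, but it can fail on $\mathbb H^2\times\mathbb R$.

Section 2 fixes the notation and recalls the algorithm. Section 3 contains the positive results. The example on $\mathbb P^2_{++}$ is built in Section 4 and extended to symmetric spaces in Section 5. Section 6 concludes.

## 2 Preliminaries

Throughout, $\mathcal M$ is a finite-dimensional Hadamard manifold, convexity means geodesic convexity, and $d_S$ is the distance to a point or set $S$. We use the following standard facts, see [4, 12]. The distance is jointly convex, $\frac12d_q^2$ is $1$-strongly convex for each point $q$, and the projection onto a closed convex set is nonexpansive. For a complete totally geodesic submanifold, the projection and the squared distance are smooth.

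We work under two assumptions:

- **A1)** $g,h\colon\mathcal M\to\mathbb R$ are $\sigma$-strongly convex for some $\sigma>0$, and $h$ is differentiable.
- **A2)** $f=g-h$ is convex and bounded below.

They imply the four assumptions of [3, Section 3], since both domains equal $\mathcal M$ and strong convexity makes the conjugate of $g$ finite.

**Algorithm 1** (DCA, [3, Algorithm 2], without the stopping test). Choose $p^{(0)}\in\mathcal M$. For $k\ge0$, set $X^{(k)}=\operatorname{grad}h(p^{(k)})$ and take
$$
p^{(k+1)}\in\operatorname*{arg\,min}_{q\in\mathcal M}\Big(g(q)-\langle X^{(k)},\exp^{-1}_{p^{(k)}}q\rangle\Big).
$$

Equivalently, $p^{(k+1)}$ minimizes $f+D_h(\cdot,p^{(k)})$, where
$$
D_h(q,p):=h(q)-h(p)-\langle\operatorname{grad}h(p),\exp_p^{-1}q\rangle .
$$
Write $r_k=d(p^{(k)},p^{(k+1)})$. Strong convexity and comparison with $q=p^{(k)}$ give
$$
\tfrac\sigma2r_k^2\le D_h(p^{(k+1)},p^{(k)})\le f(p^{(k)})-f(p^{(k+1)}). \tag{2}
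$$

**Proposition 2.1** ([3, Sections 4 and 5]). *The subproblems of Algorithm 1 have solutions, $\sum_kr_k^2<\infty$, and each cluster point $\bar p$ satisfies $\operatorname{grad}h(\bar p)\in\partial g(\bar p)$.*

At such a point all directional derivatives of $f$ are nonnegative. By A2, every cluster point is therefore a minimizer.

The letters $c,C$ denote positive constants that may change from line to line.

## 3 Convergence analysis for convex objectives

In this section we identify situations in which the DCA does minimize. The first item below is the Euclidean result of [5], included for comparison.

**Theorem 3.1.** *Assume A1 and A2, and let $(p^{(k)})$ be generated by Algorithm 1.*

1. *If $\mathcal M$ is flat, then $f(p^{(k)})-f(q)\le D_h(q,p^{(0)})/k$ for all $q\in\mathcal M$ and $k\ge1$.*
2. *If $(p^{(k)})$ is bounded, then $f$ has a minimizer and $f(p^{(k)})-\min f=O(1/k)$.*

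*Proof.* Let $\ell_k=h-D_h(\cdot,p^{(k)})$ and $Y_k=\operatorname{grad}\ell_k(p^{(k+1)})$. Optimality in the subproblem yields
$$
Y_k-X^{(k+1)}\in\partial f(p^{(k+1)}). \tag{3}
$$
Since $\ell_k\le h$, it follows that
$$
f(p^{(k+1)})-f(q)\le\ell_{k+1}(q)-\ell_k(q)+e_k, \tag{4}
$$
where $e_k=\ell_k(q)-\ell_k(p^{(k+1)})-\langle Y_k,\exp^{-1}_{p^{(k+1)}}q\rangle$. In the flat case $e_k=0$, and summing proves item 1.

For item 2, let $q$ be a cluster point, hence a minimizer, and put $\delta_k=f(p^{(k)})-f(q)$. The number $e_k$ is a smooth function of $(p^{(k)},X^{(k)},p^{(k+1)})$ that vanishes when the two points coincide. These arguments stay in a compact set, so $|e_k|\le Cr_k$. Sum (4) over $N\le k<2N$ and use (2) with the Cauchy–Schwarz inequality to get
$$
N\delta_{2N}\le C+C\sqrt{N\delta_N}.
$$
Hence $N\delta_N$ is bounded along the powers of two. As $\delta_k$ is nonincreasing, the claim follows. ∎

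**Remark 3.2.** A real-valued convex function with a nonempty bounded solution set has bounded sublevel sets. A counterexample with minimizers must therefore have an unbounded solution set, as (1) does.

The next result needs no boundedness assumption.

**Theorem 3.3.** *Let $\mathcal M=\mathbb H^2$, let $f$ be given by (1), and assume A1. Then every sequence generated by Algorithm 1 satisfies $f(p^{(k)})\to0$.*

*Proof.* In Fermi coordinates around $\Gamma$ the metric is $\cosh^2y\,dx^2+dy^2$, and $f=y^2/2$. Write $p^{(k)}=(x_k,y_k)$ and suppose the claim fails. Then there is no cluster point, so $(x_k)$ is unbounded. Since $r_k\to0$, after a reflection and a shift of indices we may assume $y_k\downarrow\bar y>0$. Put $\lambda=\sinh\bar y$ and $L=4\pi/\lambda$.

Let $k_0=0$, and let $k_{j+1}$ be the first $k>k_j$ with $|x_k-x_{k_j}|\ge L$. Call $[k_j,k_{j+1}]$ the $j$-th block, and set
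$$
n_j=k_{j+1}-k_j,\qquad S_j=n_j+\max_{k_j\le k\le k_{j+1}}\|X^{(k)}\|.
$$
As $S_j\ge1$, we have $S_{j-1}\le2S_j$ for infinitely many $j$. All limits below are taken along these $j$, and all indices lie in blocks $j-1$ and $j$. After translating so that $x_{k_j}=0$, the corresponding points lie in a fixed compact set.

*Step 1: comparison with a Euclidean circle.* Represent the tangent vector $a\,\partial_x/\cosh y+b\,\partial_y$ by the complex number $e^{-ix\sinh y}(a+ib)$. Parallel transport along a curve $y=\text{const}$ is then the identity. Put
$$
z=i\coth y\;e^{-ix\sinh y},\qquad z_k=z(p^{(k)}).
$$
Then $\partial_x$ is represented by $\partial z/\partial x$, and $\operatorname{grad}f$ by $(y\tanh y)z$.

The vector $Y_k$ in (3) is the parallel transport of $X^{(k)}$, with its component normal to the step multiplied by $r_k/\sinh r_k$. Setting $\varepsilon_k=r_k^2+y_k-y_{k+1}$, we obtain from (3) and (2)
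$$
\begin{aligned}
X^{(k+1)}-X^{(k)}&=-(y_{k+1}\tanh y_{k+1})\,z_{k+1}+O(\varepsilon_kS_j),\\
h(p^{(k+1)})-h(p^{(k)})&=\langle X^{(k)},z_{k+1}-z_k\rangle+O(\varepsilon_kS_j).
\end{aligned}\tag{5}
$$
The sum of the $\varepsilon_k$ over the two blocks tends to zero, and $|z_k|=\coth\bar y+o(1)$. For $l<m$, summation by parts gives
$$
\begin{aligned}
h(p^{(l)})-h(p^{(m)})-\langle X^{(m)},z_l-z_m\rangle
&=\sum_{l<k\le m}\langle X^{(k)}-X^{(k-1)},z_k-z_l\rangle+o(S_j)\\
&=-\frac{\bar y\tanh\bar y}{2}\sum_{l<k\le m}|z_k-z_l|^2+o(S_j).
\end{aligned}
$$

The curve $y=\bar y$ has curvature $\kappa=\tanh\bar y$. For an arc of length $u$, the length $d$ of the chord and its angle $\vartheta$ with the arc satisfy
$$
\sinh\frac d2=\cosh\bar y\,\sinh\frac{u}{2\cosh\bar y},\qquad\sin\vartheta=\kappa\tanh\frac d2.
$$
Thus $d=u-\kappa^2u^3/24+O(u^5)$ and $\vartheta=\kappa u/2+O(u^3)$, as for the Euclidean circle traced by $z$. Consequently,
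$$
\exp^{-1}_{p^{(m)}}p^{(l)}=z_l-z_m+O(|x_l-x_m|^4)+o(1).
$$
The inequality $D_h(p^{(l)},p^{(m)})\ge0$ now implies
$$
\sum_{l<k\le m}|z_k-z_l|^2\le CS_j|x_l-x_m|^4+o(S_j). \tag{6}
$$

*Step 2: $n_j=o(S_j)$.* Fix a small $u>0$ and an interval $I$ of length $u$ that $x_k$ visits during block $j$. Let $m$ be the last such visit. The preceding block has displacement at least $L$, and the steps tend to zero. So there is an index $l$, before the first such visit, with $\operatorname{dist}(x_l,I)\in[u,2u]$.

Each visit contributes at least $cu^2$ to the left side of (6). Hence there are at most $Cu^2S_j+o(S_j)$ visits. Covering the block by $O(1/u)$ intervals gives $n_j\le CuS_j+o(S_j)$, and $u$ was arbitrary.

*Step 3: a contradiction.* By Step 2 and (5), along a subsequence $X^{(k)}/S_j=Z+o(1)$ throughout block $j$, where $|Z|=1$. We may also assume that the $x_k$ of the block become dense in a fixed interval of length $L$. Choose $x'$ and $x''=x'+\pi/\lambda$ in this interval with $e^{i\lambda x'}Z=1$.

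Then $Z$ represents a positive multiple of $\partial_x$ at $p'=(x',\bar y)$, and the opposite multiple at $p''=(x'',\bar y)$. Monotonicity of $\operatorname{grad}h$ gives, in the limit,
$$
\langle\partial_x,\exp_{p'}^{-1}p''\rangle+\langle-\partial_x,\exp_{p''}^{-1}p'\rangle\le0 .
$$
Both terms are positive, because $\dot x\cosh^2y$ is constant along geodesics. This is a contradiction. ∎

## 4 An example on the positive definite matrices

Let $\mathcal N=\mathbb H^2\times\mathbb R$. For a point $(u,v)$ of the upper half-plane put $x=-\log v$ and $s=u/v$, and let $t$ be the coordinate on $\mathbb R$. The metric of $\mathcal N$ becomes
$$
dx^2+(ds-s\,dx)^2+dt^2 .
$$
The map
$$
(x,s,t)\mapsto e^{-t}\begin{pmatrix}e^x&s\\ s&(1+s^2)e^{-x}\end{pmatrix} \tag{7}
$$
identifies $\mathcal N$ with $\mathbb P^2_{++}$. The affine-invariant metric $\operatorname{tr}(Xp^{-1}Yp^{-1})$ corresponds to twice the metric above.

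Let $o=(0,0,0)$ and $\Gamma=\{s=t=0\}$. On $\mathcal N$, the objective (1) is
$$
f=\tfrac12(\operatorname{arsinh}^2s+t^2).
$$
For $V=(\dot x,\dot s,\dot t)$ write $\omega=\dot s-s\dot x$. The geodesic equations are $\ddot x=\omega^2$, $\ddot s=s(\dot x^2+\omega^2)$ and $\ddot t=0$. Therefore
$$
\operatorname{Hess}F(V,V)=D^2F(V,V)+F_x\,\omega^2+sF_s\,(\dot x^2+\omega^2), \tag{8}
$$
where $D^2F$ is the coordinate Hessian. In particular, a convex nondecreasing function of $x$ is convex on $\mathcal N$.

For $x>0$ define
$$
\nu=x^{1/6},\qquad A(x)=\nu^{-10}e^\nu,\qquad T(x)=1+3\nu^{-2},
$$
so that $T'=-\nu^{-8}$ and $T''=\frac43\nu^{-14}$. Where $t>T(x)$, define
$$
\xi=t-T(x),\qquad\eta=\nu^4s,\qquad\zeta=1/\xi-\nu .
$$
For a large number $x_*$ we consider the open sets
$$
\begin{aligned}
\Omega&=\{x>x_*,\ \tfrac12<\eta<2,\ 0<\zeta<6\},\\
\Omega'&=\{x>x_*-1,\ \tfrac13<\eta<3,\ -1<\zeta<7\}.
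\end{aligned}
$$
On $\Omega$ we have $f>\frac12$, and $f\to\frac12$ as $x\to\infty$. We will keep the iterates in $\Omega$.

### 4.1 The decomposition

Informally, the term $b(\xi)$ in (9) below is a barrier above the sloping surface $t=T(x)$, and it drives the iterates towards $x=+\infty$. The fast growth of $\phi$ allows us to truncate this barrier away from $\Omega'$ and obtain a finite convex function. That growth would normally slow the iterates down. However, the last term of (8) lets $-A\log s$ cancel the leading part of $\phi''$ in the Hessian.

**Lemma 4.1.** *There is a convex $C^\infty$ function $h_0\colon\mathcal N\to\mathbb R$ such that, for all large $x_*$,*
$$
h_0=\phi(x)-A(x)\log s+\nu^{-6}e^\nu s^2+b(\xi)\qquad\text{on }\Omega', \tag{9}
$$
*where $\phi''=A+\nu^{-14}e^\nu$ and $b''(\xi)=\xi^{-2}e^{1/\xi}$.*

*Proof.* *Step 1: a term that absorbs errors.* Choose a smooth convex nondecreasing $\alpha\colon\mathbb R\to\mathbb R$ with $\alpha''=\nu^{-14}e^\nu$ for large $x$. Choose a smooth $B>0$ on $\mathbb R$ with $|B'|,|B''|\le B/4$ and $B=\nu^{-6}e^\nu$ for large $x$. Such a $B$ is obtained by cutting off the logarithmic derivative of $\nu^{-6}e^\nu$, which tends to zero together with its derivative.

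By (8), the function $u_0=\alpha(x)+B(x)s^2$ satisfies
$$
\operatorname{Hess}u_0(V,V)\ge\alpha''\dot x^2+B(\dot s^2+s^2\dot x^2+s^2\omega^2).
$$
Let $I_j=[(j-1)^6,(j+1)^6]$. Since $\omega^2\le2\dot s^2+2s^2\dot x^2$, for large $j$ and $x\in I_j$ we get
$$
\operatorname{Hess}u_0(V,V)\ge ce^j\big[j^{-14}(1+s^2)\dot x^2+j^{-6}\dot s^2+j^{-6}(1+s^2)\omega^2\big]. \tag{10}
$$

*Step 2: the pieces.* Fix a smooth $\beta\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\beta(\cdot-j)=1$. For $j\ge j_0$, with $j_0$ large, let $A_j=\beta(\nu-j)A$, extended by zero outside $I_j$. Then
$$
|A_j^{(m)}|\le Cj^{-10-5m}e^j\quad(m=0,1,2),\qquad a_j:=\int A_j\,dx\ge cj^{-5}e^j .
$$
Set
$$
\phi_j(x)=\int_{-\infty}^x(x-v)A_j(v)\,dv,\qquad L_j(x)=\int_{\mathbb R}(x-v)A_j(v)\,dv .
$$
Thus $L_j$ is affine with slope $a_j$, and $\phi_j\ge L_j$ with equality to the right of $I_j$.

Choose a smooth nondecreasing $\chi_j(s)\ge\max\{s,j^{-4}/8\}$ that equals $s$ for $s\ge j^{-4}/4$. Define $w_j$ by $w_j'=-1/\chi_j$ and $w_j(1)=0$. It is convex and decreasing, equals $-\log s$ for $s\ge j^{-4}/4$, and satisfies
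$$
sw_j'\ge-1,\qquad|w_j'|\le8j^4,\qquad|w_j|\le8j^4(1+|s|).
$$

Define $T_j\colon\mathbb R\to\mathbb R$ by requiring that $T_j=T$ on $[j^6,\infty)$, and that $T_j''$ be $T''$ times a smooth cutoff with values in $[0,1]$ vanishing for $x\le(j-1)^6$. Then $T_j$ is convex, $T_j\le T$ on $(0,\infty)$, and $-(j-1)^{-8}\le T_j'\le0$.

Next, put
$$
b_j(\xi)=\int_0^\infty\max\{1/v-\xi,0\}\,\beta(v-j-10)e^v\,dv,\qquad m_j=\int_0^\infty\beta(v-j-10)e^v\,dv .
$$
Here $m_j$ is a constant multiple of $e^j$. The function $b_j$ is smooth and convex on $\mathbb R$, vanishes for $\xi\ge1/(j+9)$, and has $-m_j\le b_j'\le0$. For $\xi>0$,
$$
b_j''(\xi)=\beta(1/\xi-j-10)\,\xi^{-2}e^{1/\xi}.
$$

Finally, define
$$
\varphi_j=\phi_j(x)+A_j(x)w_j(s),\qquad\xi_j=t-T_j(x)+\frac{\varphi_j-L_j(x)}{m_j},
$$
$$
u_j=\varphi_j+b_j(\xi_j),\qquad h_0=u_0+\sum_{j\ge j_0}u_j .
$$

*Step 3: the sum is locally finite.* On a fixed compact set the $T_j$ are uniformly bounded. For large $j$ we have there $\varphi_j=0$ and
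$$
-L_j(x)\ge a_j\big((j-1)^6-x\big)\ge cj\,m_j .
$$
Hence $\xi_j>1$ and $u_j=0$ on that set for large $j$. So $h_0$ is finite and smooth.

*Step 4: convexity.* With $\theta_j=-b_j'(\xi_j)/m_j\in[0,1]$, the chain rule gives
$$
\operatorname{Hess}u_j=(1-\theta_j)\operatorname{Hess}\varphi_j+\theta_j\operatorname{Hess}(L_j+m_jT_j)+b_j''(\xi_j)\,d\xi_j^2 .
$$
For large $j$ we have $a_j>m_j(j-1)^{-8}$, so $L_j+m_jT_j$ is a convex increasing function of $x$. The last two terms are therefore nonnegative. By (8),
$$
\begin{aligned}
\operatorname{Hess}\varphi_j(V,V)={}&A_j(1+sw_j')\dot x^2+A_jw_j''\dot s^2+\phi_j'\omega^2\\
&+A_j''w_j\dot x^2+2A_j'w_j'\dot x\dot s+(A_j'w_j+A_jsw_j')\omega^2 .
\end{aligned}
$$
The first line is nonnegative. The second vanishes outside $I_j$, and on $I_j$ it is at least
$$
-Ce^j\big[j^{-16}(1+|s|)\dot x^2+j^{-11}|\dot x\dot s|+j^{-10}(1+|s|)\omega^2\big].
$$
By (10) and $2j^{-10}|\dot x\dot s|\le j^{-14}\dot x^2+j^{-6}\dot s^2$, this is at least $-(C/j)\operatorname{Hess}u_0(V,V)$. Each $x$ lies in at most three intervals $I_j$. For large $j_0$ we conclude that $\operatorname{Hess}h_0\ge\frac12\operatorname{Hess}u_0\ge0$.

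*Step 5: the formula on $\Omega'$.* On $\Omega'$ we have $0<s<1$, so $w_j(s)\ge0$ and $\xi_j\ge\xi$. If $j<\nu-2$, then $\varphi_j=L_j$ and $T_j=T$, so $\xi_j=\xi$. If $j\ge\nu-2$, then $\xi>1/(\nu+7)\ge1/(j+9)$, so $b_j(\xi_j)=b_j(\xi)=0$. In both cases $b_j(\xi_j)=b_j(\xi)$.

Moreover, $x\in I_j$ implies $s>(j+1)^{-4}/3\ge j^{-4}/4$, so $w_j(s)=-\log s$. Thus (9) holds with $\phi=\alpha+\sum_j\phi_j$ and $b=\sum_jb_j$. ∎

### 4.2 The iterates

Short steps of the DCA follow a gradient flow in a Hessian metric, as is known in the Euclidean case [2, 13]. We now make this quantitative for our example. Here $o(1)$ refers to $\nu\to\infty$, uniformly on $\Omega'$.

**Proposition 4.2.** *The following holds for all large $x_*$. Let $h$ be a differentiable convex function on $\mathcal N$ that equals $h_0+d_o^2$ on $\Omega'$. If $p\in\Omega$ and $p^+$ minimizes $f+D_h(\cdot,p)$, then*
$$
p^+\in\Omega\qquad\text{and}\qquad\tfrac1{150}\le e^{\nu(p^+)}-e^{\nu(p)}\le1 .
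$$

*Proof.* *Step 1: the Hessian.* Write (9) as $h_0=\Phi(x,s)+b(\xi)$. Integrating $\phi''$ and $b''$ gives $\phi'=(6+o(1))\nu^{-5}e^\nu$ and $b'=-e^{1/\xi}+O(1)$. It follows that
$$
\Sigma:=\partial_xh_0+s\,\partial_sh_0=(6+o(1))\nu^{-5}e^\nu,\qquad\partial_sh_0=O(\nu^{-6}e^\nu). \tag{11}
$$
With $\dot\xi=\dot t-T'\dot x$, formula (8) reads
$$
\operatorname{Hess}h_0(V,V)=(\Phi_{xx}+s\Phi_s-b'T'')\dot x^2+2\Phi_{xs}\dot x\dot s+\Phi_{ss}\dot s^2+\Sigma\,\omega^2+b''\dot\xi^2 .
$$
The terms $A$ and $-A$ cancel in the first coefficient, leaving
$$
\nu^{-14}e^\nu-A''\log s+(B''+2B)s^2-b'T''=O(\nu^{-14}e^\nu).
$$
Also $\Phi_{xs}=O(\nu^{-11}e^\nu)$ and $\Phi_{ss}=A/s^2+2B$. Hence
$$
\begin{aligned}
\operatorname{Hess}h_0(V,V)=e^\nu\Big[&(6\eta^2+o(1))\nu^{-13}\dot x^2-2(6\eta+o(1))\nu^{-9}\dot x\dot s\\
&+(\eta^{-2}+o(1))\nu^{-2}\dot s^2\Big]+b''(\xi)\dot\xi^2 .
\end{aligned}\tag{12}
$$
In particular, $\operatorname{Hess}h_0(V,V)\ge c\nu^{-13}e^\nu\|V\|^2$ on $\Omega'$.

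*Step 2: the step is short.* From now on $\nu,\eta,\zeta,\xi$ are evaluated at $p$, and $V=\exp_p^{-1}p^+$. The ball of radius $\nu^{-5}$ around $p$ lies in $\Omega'$. The function $D_h(\cdot,p)$ is nondecreasing along geodesics issuing from $p$. Therefore
$$
c\nu^{-13}e^\nu\min\{\|V\|,\nu^{-5}\}^2\le D_h(p^+,p)\le f(p)\le1,
$$
which gives $\|V\|\le C\nu^7e^{-\nu/2}$.

Translations in $x$ and $t$ are isometries, and $|s|\le1$ on this ball. So the coordinate derivatives of $\exp_p$ are uniformly bounded there. By (9), the derivatives of $h_0\circ\exp_p$ up to order three are $O(\nu^Ce^\nu)$. Those of $f\circ\exp_p$ and $d_o^2\circ\exp_p$ up to order two are $O(\nu^C)$. In normal coordinates, stationarity of the subproblem thus gives
$$
\operatorname{grad}f(p)+\operatorname{Hess}h_0(p)V=O\big(\nu^C\|V\|+\nu^Ce^\nu\|V\|^2\big).
$$
The right side is $O(\nu^Ce^{\nu/2}\|V\|)$. The lower bound on the Hessian then shows $\|V\|=O(\nu^Ce^{-\nu})$. Substituting once more,
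$$
V=-(\operatorname{Hess}h_0(p))^{-1}\operatorname{grad}f(p)+O(\nu^Ce^{-2\nu}). \tag{13}
$$

*Step 3: invariance.* In the coordinates $(x,s,\xi)$,
$$
df=-(1+o(1))\nu^{-8}dx+(\eta+o(1))\nu^{-4}ds+(1+o(1))\,d\xi .
$$
Write the first two components of $V$ as $\dot x=\nu^5e^{-\nu}v_1$ and $\dot s=\nu^{-2}e^{-\nu}v_2$. By (12) and (13), $\dot\xi=-(1+o(1))\xi^2e^{-1/\xi}$ and
$$
\left[\begin{pmatrix}6\eta^2&0\\-6\eta&\eta^{-2}\end{pmatrix}+o(1)\right]\begin{pmatrix}v_1\\v_2\end{pmatrix}=\begin{pmatrix}1\\-\eta\end{pmatrix}+o(1).
$$
So $v_1=1/(6\eta^2)+o(1)$ and $v_2=\eta-\eta^3+o(1)$. The increments of $\nu,\eta,\zeta$ from $p$ to $p^+$ equal their differentials applied to $V$, up to $O(\nu^Ce^{-2\nu})$. We obtain
$$
\begin{aligned}
\Delta\nu&=e^{-\nu}\Big(\frac1{36\eta^2}+o(1)\Big),\\
\Delta\eta&=\nu^2e^{-\nu}\big(\eta-\eta^3+o(1)\big),\\
\Delta\zeta&=e^{-\nu}\Big(e^{-\zeta}-\frac1{36\eta^2}+o(1)\Big).
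\end{aligned}
$$
On $\Omega$ we have $e^{-5}<\frac1{144}<\frac1{36\eta^2}<\frac19<e^{-1}$. For large $x_*$, all three increments are smaller than $\frac14$ in absolute value, and:

- $\Delta\nu>0$;
- $\Delta\eta>0$ if $\eta\le\frac34$, and $\Delta\eta<0$ if $\eta\ge\frac32$;
- $\Delta\zeta>0$ if $\zeta\le1$, and $\Delta\zeta<0$ if $\zeta\ge5$.

Hence $p^+\in\Omega$. The formula for $\Delta\nu$ gives the bounds on the increment of $e^\nu$. ∎

**Theorem 4.3.** *Let $\mathcal M=\mathbb P^2_{++}$ with the affine-invariant metric, let $\Gamma=\{\operatorname{diag}(\lambda,1/\lambda):\lambda>0\}$, and let $f=\frac12d_\Gamma^2$. There are strongly convex $C^\infty$ functions $g,h\colon\mathcal M\to\mathbb R$ with $g-h=f$, and a nonempty open set of starting points from which every sequence generated by Algorithm 1 satisfies*
$$
f(p^{(k)})\downarrow1>0=\min f,\qquad\|\operatorname{grad}f(p^{(k)})\|\downarrow\sqrt2,\qquad d(I,p^{(k)})\sim\sqrt2\,(\log k)^6 .
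$$

*Proof.* On $\mathcal N$ take $h=h_0+d_o^2$, $g=f+h$ and $p^{(0)}\in\Omega$. By Proposition 4.2, the sequence stays in $\Omega$ and $\nu(p^{(k)})=\log k+O(1)$. Thus $f(p^{(k)})\downarrow\frac12$. On $\Omega$ we also have $x\le d_o\le x+3$.

Now use (7), multiplying the metric and both components by $2$. This leaves the iteration unchanged. The claim on the gradient follows from $\|\operatorname{grad}f\|^2=2f$. ∎

The example also limits what can be said about the constant in Theorem 3.1(2).

**Corollary 4.4.** *Fix $h=h_0+d_o^2$ on $\mathcal N$ and $p^{(0)}\in\Omega$. For every large $R$ there is a smooth, convex and coercive $f_R$, with $\min f_R=f_R(o)=0$ and $f_R=f$ on $\{d_o\le R\}$, such that Algorithm 1 with components $f_R+h$ and $h$ satisfies*
$$
f_R(p^{(k)})>\tfrac12\qquad\text{for all }k\le\tfrac12\exp(R^{1/6}).
$$

*Proof.* Put $f_R=f+\Theta(d_o^2-R^2)$, where $\Theta$ is smooth, convex, nonnegative and vanishes exactly on $(-\infty,0]$. By Proposition 4.2, all sequences for $f$ stay in $\{d_o\le R\}$ while $e^{\nu(p^{(0)})}+k\le\exp((R-3)^{1/6})$. During these steps the added term does not change the solutions of the subproblems. ∎

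Here $D_h(o,p^{(0)})$ does not depend on $R$. So even for coercive convex objectives, no rate can depend only on the manifold, on $h$, on the starting point and on the location of a minimizer. This contrasts with Theorem 3.1(1).

## 5 Examples on symmetric spaces

In this section $\mathcal M$ is a non-flat symmetric Hadamard manifold of rank at least two, where a Euclidean factor counts towards the rank. We refer to [12] for the structure theory.

After a constant rescaling of the metric, $\mathcal M$ contains $\mathcal N$ as a totally geodesic submanifold. Indeed, let $\theta$ be the Cartan involution, let $\alpha$ be a restricted root with dual vector $H_\alpha$, and let $E\ne0$ be a corresponding root vector. Then $H_\alpha$ and $E-\theta E$ span a Lie triple system tangent to a hyperbolic plane. Since the rank is at least two, the maximal flat contains a nonzero vector in $\ker\alpha$. This vector commutes with both and is orthogonal to both.

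Let $\pi\colon\mathcal M\to\mathcal N$ be the projection and let $\rho=\frac12d_{\mathcal N}^2$. Composition with $\pi$ need not preserve convexity. The next lemma controls the defect.

**Lemma 5.1.** *There is a constant $C_0>0$ such that, for every geodesic $\gamma$ of $\mathcal M$, the covariant acceleration $a$ of $\pi\circ\gamma$ satisfies $\|a\|\le C_0(\rho\circ\gamma)''$.*

*Proof.* Let $u\mapsto F(r,u)$, $0\le u\le1$, be the geodesic from $\pi(\gamma(r))$ to $\gamma(r)$. Put $U=\partial_uF$, $J=\partial_rF$ and $Y=\nabla_rJ$. Primes on vector fields denote $\nabla_u$, and $R(V,W)=[\nabla_V,\nabla_W]-\nabla_{[V,W]}$. Then
$$
J''=R(U,J)U,\qquad Y'=\nabla_rJ'+R(U,J)J,\qquad Y(0)=a,\qquad Y(1)=0 .
$$
Since $\mathcal N$ is totally geodesic, the vectors $J'=\nabla_rU$, $\nabla_rJ'$ and $R(U,J)J$ are normal to $\mathcal N$ at $u=0$. Hence $\langle J',J\rangle=\langle Y',Y\rangle=0$ there. Differentiating again, and using $\nabla R=0$ and the first Bianchi identity, gives
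$$
Y''=R(U,Y)U+4R(U,J)J' .
$$
By nonpositive curvature, $\|Y\|''\ge-4\|R(U,J)J'\|$ wherever $Y\ne0$. If $a\ne0$, integrating twice up to the first zero of $Y$ yields
$$
\|a\|\le4\int_0^1\|R(U,J)J'\|\,du .
$$

On a symmetric Hadamard manifold, $\langle R(V_1,V_2)V_3,V_4\rangle$ defines a positive semidefinite form on bivectors, since it is an inner product of the brackets $[V_1,V_2]$ and $[V_3,V_4]$. Let $-\kappa$ be a lower bound for the sectional curvature, and put $Q=\langle R(U,J)U,J\rangle$. The Cauchy–Schwarz inequality gives $\|R(U,J)J'\|\le\sqrt{\kappa Q}\,\|J'\|$. On the other hand,
$$
(\rho\circ\gamma)''=\langle J',J\rangle\big|_{u=1}=\int_0^1\big(\|J'\|^2+Q\big)\,du .
$$
The claim follows with $C_0=2\sqrt\kappa$. ∎

To use this bound, we make the function on $\mathcal N$ monotone with respect to a field of cones. Write points of $\mathcal N$ as $(z,t)$ with $z\in\mathbb H^2$, and let $\mathcal K=\{(\dot z,\dot t):\dot t\le-\|\dot z\|\}$ in each tangent space.

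**Lemma 5.2.** *There is a differentiable convex $\bar h\colon\mathcal N\to\mathbb R$ such that $d\bar h\ge0$ on $\mathcal K$ and, for large $x_*$, $\bar h=h_0+\frac12d_o^2$ on $\Omega'$.*

*Proof.* Let $h_1=h_0+\frac12d_o^2$, which is coercive, and define
$$
\bar h(p)=\min_{V\in\mathcal K}h_1(\exp_pV).
$$
For $p=(z,t)$ the minimum runs over the points $(z',t')$ with $d(z,z')\le t-t'$. This relation is transitive and defines a convex subset of $\mathcal N\times\mathcal N$. Hence $\bar h$ is convex and $\bar h(\exp_pV)\ge\bar h(p)$ for $V\in\mathcal K$.

Extend an optimal vector at $p$ to a smooth vector field $V$ with values in $\mathcal K$. Then $q\mapsto h_1(\exp_qV(q))$ is a smooth majorant of $\bar h$ that touches it at $p$. A subgradient provides a smooth minorant touching at $p$. So $\bar h$ is differentiable, and $d\bar h\ge0$ on $\mathcal K$.

On $\Omega'$ we have $\partial_th_1\le-ce^\nu$, while the $\mathbb H^2$-component of $\operatorname{grad}h_1$ is $O(\nu^{-5}e^\nu)$ by (11). Thus $dh_1\ge0$ on $\mathcal K$ there. By convexity, $V=0$ is optimal. ∎

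**Theorem 5.3.** *Let $\mathcal M$ be a non-flat symmetric Hadamard manifold of rank at least two. There are a geodesic $\Gamma$, differentiable strongly convex functions $g,h\colon\mathcal M\to\mathbb R$ with $g-h=\frac12d_\Gamma^2$, a number $\delta>0$ and a starting point such that every sequence generated by Algorithm 1 satisfies*
$$
d_\Gamma(p^{(k)})\downarrow\delta\qquad\text{and}\qquad d(p^{(0)},p^{(k)})\to\infty .
$$

*Proof.* Scaling the metric and both components by the same constant does not affect the iteration. We may therefore assume $\mathcal N\subset\mathcal M$, and take $\Gamma$ and $o$ as in Section 4.

*Step 1: an estimate for the linearization.* There is $C_1>0$ such that
$$
\big|\langle X,\exp_p^{-1}q-\exp_p^{-1}\pi(q)\rangle\big|\le C_1\|X\|\rho(q) \tag{14}
$$
whenever $p\in\mathcal N$, $X\in T_p\mathcal N$ and $d(p,q)\le2$. Indeed, by homogeneity the Hessian of $\langle X,\exp_p^{-1}\cdot\rangle$ is bounded by $C\|X\|$ on the ball of radius $2$ around $p$. The derivatives of this function normal to $\mathcal N$ vanish on $\mathcal N$, because the Jacobi equation along geodesics of $\mathcal N$ preserves tangential and normal components. Taylor's formula along the segment from $\pi(q)$ to $q$ proves (14).

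*Step 2: the components.* Put $K=2(C_0+C_1+1)$. Let $\Pi(q)\in\mathcal N$ be the point $\pi(q)$ with its $t$-coordinate lowered by $K\rho(q)$. Define
$$
h=\bar h\circ\Pi+\tfrac12d_o^2,\qquad f=\tfrac12d_\Gamma^2,\qquad g=f+h .
$$
For a geodesic $\gamma$ of $\mathcal M$, Lemma 5.1 shows that the acceleration of $\tilde\gamma=\Pi\circ\gamma$ lies in $\mathcal K$. For each $r_0$,
$$
\bar h(\tilde\gamma(r))\ge\bar h(\tilde\gamma(r_0))+d\bar h\big(\exp^{-1}_{\tilde\gamma(r_0)}\tilde\gamma(r)\big).
$$
The right side is smooth in $r$ and agrees with the left side at $r_0$. Its second derivative at $r_0$ is nonnegative by Lemma 5.2. A continuous function with such a minorant at every point is convex. Hence $\bar h\circ\Pi$ is convex, and $g,h$ are differentiable and $1$-strongly convex. Moreover, $h=h_0+d_o^2$ on $\Omega'$.

*Step 3: the iterates stay in $\mathcal N$.* Let $p\in\Omega$. The vector $X=\operatorname{grad}h(p)$ is tangent to $\mathcal N$. As in Lemma 5.2, $\|X\|\ge ce^\nu$, and the $t$-component of $X$ is at most $-\|X\|/2$.

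Let $q$ minimize $\Psi=g-\langle X,\exp_p^{-1}\cdot\rangle$ on $\mathcal M$. By (2), $d(p,q)\le\sqrt2$. So $\rho(q)\le1$ and $|t(\pi(q))|\le4$. We compare $q$ with $\Pi(q)$.

The function $\bar h\circ\Pi$ has the same value at both points. The function $f+\frac12d_o^2$ does not increase under $\pi$, and on $\mathcal N$ it is a function of $z$ plus $t^2$. Together with (14), this gives
$$
\Psi(\Pi(q))-\Psi(q)\le\Big(8K+K^2-\big(\tfrac K2-C_1\big)\|X\|\Big)\rho(q).
$$
For large $x_*$ the factor in front of $\rho(q)$ is negative. Minimality of $q$ forces $\rho(q)=0$.

Thus $q$ solves the subproblem for $h|_{\mathcal N}$, and Proposition 4.2 applies. Every sequence started in $\Omega$ stays there, with $x\to\infty$ and $d_\Gamma(p^{(k)})\downarrow1$. ∎

## 6 Conclusion

Three natural strengthenings of the results in [3] fail on $\mathbb P^n_{++}$, $n\ge2$, even for a differentiable decomposition of a convex objective that attains its minimum. Cluster points need not exist, the inequality $\bar f\ge\inf f$ can be strict, and vanishing step lengths do not imply vanishing gradients. Under A1 and A2, boundedness of the iterates restores minimization at the rate $O(1/k)$.

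The counterexamples concern specially constructed decompositions, whose components grow faster than any polynomial. We have not determined which growth conditions exclude the failure. For the objective (1), our results decide whether failure is possible on every symmetric Hadamard manifold except the rank-one spaces of dimension at least three, which remain open.
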